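# Optimal Sampling Complexity of Langevin Diffusions on Extended Phase Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Critically damped Langevin diffusions (CLDs) and their higher-order variants run a score-based generative model in a phase space whose dimension $D$ exceeds the data dimension $d$. We determine how many score evaluations this can save. We consider all linear forward dynamics on $\mathbb R^D$ whose initial state is an arbitrary function of the data and of $R$ random bits, plus log-concave noise. For bounded data, inverse-polynomial Wasserstein and score accuracies, and $R$ at least logarithmic in $d$, the optimal number of evaluations is
$$1+\frac{d}{\sqrt D+R}$$
up to logarithmic factors. The lower bound holds for every sampler. In particular, no position noise, integrator, log-concave velocity or deterministic coupling of velocity and position improves on $\sqrt d$ when $D=2d$. The upper bound is attained by a CLD in which only the mean of the initial velocity is changed. A phase space $r$ times larger thus gives a speed-up of $\sqrt r$, whereas affine initializations with Gaussian noise give none, in any dimension.

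## 1 Introduction

Score-based Generative Models (SGMs) are a standard tool for sampling complex distributions (Ho et al., 2020; Song et al., 2021). Their main cost at generation time is the number of calls to a score network. Many forward processes have been designed in the hope of reducing it.

**Score-based Generative Models (SGMs).** An SGM adds noise to the data, learns the scores of the noisy distributions by regression, and uses them to generate new points. For the standard Gaussian forward process on $\mathbb R^d$, the cost of the last stage is now known. Benton et al. (2024) and Conforti et al. (2025) showed that $\widetilde O(d)$ evaluations of an $L_2$-accurate score suffice. Xun and Price (2026) proved that $\widetilde\Omega(\sqrt d)$ are necessary, and F. Chen et al. (2026) and Wang and Zhang (2026) gave matching samplers. Chen and Wang (2026) compare Gaussian, uniform and masked diffusions on random codes.

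**Diffusions on extended phase spaces.** The CLD of Dockhorn et al. (2022) attaches a velocity to each data coordinate. Later models use more auxiliary variables or general matrix coefficients (Pandey and Mandt, 2023; Singhal et al., 2023; Shi and Liu, 2024). They perform well in experiments, but S. Chen et al. (2023) conjectured, for Lipschitz scores, that CLD does not improve the dependence on $d$. Strasman et al. (2025) proved Wasserstein bounds for CLD and added a position noise $\varepsilon$ to make better use of the extended space. Their rates are comparable to those of ordinary diffusions. This leaves open how much can be gained from an extended space.

**Contributions.** We answer this question for the worst-case number of score evaluations, optimizing jointly over the dynamics, its initialization and the sampler.

- We prove a lower bound of order $d/(\sqrt D+R)$ for all linear dynamics, all log-concave initial noises and all nonlinear embeddings of the data.
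- We match it, up to logarithms, for every even $D\ge2d$ and every $R\gtrsim\log d$ (Theorem 3.1). The construction uses the dynamics of Strasman et al. (2025) with arbitrary hyperparameters.
- We show that affine embeddings with Gaussian noise remain at $\sqrt d$ for every $D$ (Theorem 3.2).

The lower bound uses the random codebooks of unknown size and the uninformative oracle of Xun and Price (2026). Their proof concentrates the information density of a product channel, which is not possible for a general embedding. We construct the oracle point by point instead, and use only the concentration of the noise.

The upper bound draws on three known ideas: precision sampling from data streams (Andoni et al., 2011; Jowhari et al., 2011), sparse recovery (Baraniuk et al., 2008; Cohen et al., 2009), and the fact that about $\sqrt D$ bits can be hidden in $D$ Gaussian coordinates (Bash et al., 2013).

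## 2 Notation and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$, $\mathcal L(X)$ for the law of $X$, and $\mathrm{TV}$ for total variation. The letters $G,G',\dots$ denote standard Gaussian vectors, independent of each other and of the data. The constants $c,C>0$ may change from line to line. We write $x\asymp y$ when $x/y$ lies between two positive universal constants.

**Kinetic Ornstein–Uhlenbeck process.** For $a,\sigma>0$ and $\varepsilon\ge0$, the CLD on $\mathbb R^n\times\mathbb R^n$ is the process $\mathbf U_t=(X_t,V_t)$ solving
$$
\mathrm d\mathbf U_t=(A\otimes \mathbf I_n)\mathbf U_t\,\mathrm dt+(\Sigma_\varepsilon\otimes \mathbf I_n)\,\mathrm dB_t,\qquad
A=\begin{pmatrix}0&a^2\\-1&-2a\end{pmatrix},\quad
\Sigma_\varepsilon=\begin{pmatrix}\varepsilon&0\\0&\sigma\end{pmatrix}.\tag{1}
$$
Its transition covariance is $S_t\otimes\mathbf I_n$, where $S_t=\int_0^te^{sA}\Sigma_\varepsilon^2e^{sA^\top}\mathrm ds$ is positive definite for $t>0$. As $t\to\infty$, $e^{tA}$ decays exponentially and $S_t$ converges.

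Let $e_1,e_2$ be the canonical basis of $\mathbb R^2$. If the initial velocity contains an independent term $vG$, the total Gaussian covariance at time $t$ is $\Gamma_t\otimes\mathbf I_n$, where
$$\Gamma_t=S_t+v^2e^{tA}e_2e_2^\top e^{tA^\top}.$$
The usual model takes $n=d$, $X_0\sim\pi_{\rm data}$ and $V_0=vG$.

## 3 Wasserstein Complexity of Lifted Diffusions

We first explain why the usual initialization leaves the extra coordinates unused. We then give the setting, the assumptions and the results.

### 3.1 Motivation

In the usual model, set $m_t=e^{tA}e_1$, $\lambda_t=m_t^\top\Gamma_t^{-1}m_t$ and $Y_t=(m_t^\top\Gamma_t^{-1}\otimes\mathbf I_d)\mathbf U_t$. The likelihood of $X_0$ depends on $\mathbf U_t$ only through $Y_t$. The score at $\mathbf U_t$ is therefore
$$(\Gamma_t^{-1}\otimes\mathbf I_d)\big(m_t\otimes\mathbb E[X_0\mid Y_t]-\mathbf U_t\big).$$
This reduction to an ordinary denoiser is used by T. Chen et al. (2025). Moreover, for $0<s\le t$,
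$$\mathrm{Cov}(Y_t,Y_s\mid X_0)=m_t^\top\Gamma_t^{-1}e^{(t-s)A}m_s\,\mathbf I_d=\lambda_t\mathbf I_d .$$
Hence $(Y_t)$ has the law of $(\lambda_tX_0+B_{\lambda_t})$, which is the standard diffusion in its stochastic localization form (Montanari, 2023). The parameters $a,\sigma,\varepsilon,v$ only change its clock.

Additional coordinates have another use. Let $\theta$ be a random unit vector of $\mathbb R^D$. The squared norm of $\sqrt j\,\theta+G$ has mean $D+j$ and fluctuations of order $\sqrt D$. As long as $j\lesssim\sqrt D$, it does not identify the signal-to-noise ratio $j$. If $j$ is randomized during training, one score evaluation then carries information about $\sqrt D$ ratios at once. We show that this effect can be exploited and that it is the best possible.

### 3.2 Settings: Lifts and Samplers

**Lifted diffusions.** A lifted diffusion of dimension $D$ with $R$ random bits is a process on $\mathbb R^D$ of the form
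$$
\mathbf U_0=\varphi(X_0,\omega)+\xi,\qquad \mathrm d\mathbf U_t=A_t\mathbf U_t\,\mathrm dt+\Sigma_t\,\mathrm dB_t.\tag{2}
$$
Here $X_0\sim\pi_{\rm data}$, $\omega$, $\xi$ and $B$ are independent, and $\omega$ is uniform on a set of at most $2^R$ elements. The lift $\varphi$ is any measurable map. The matrices $A_t,\Sigma_t$ are deterministic and locally bounded.

We write $\Sigma_{0,t}$ for the covariance of $\mathbf U_t$ given $\mathbf U_0$, $p_t$ for the density of $\mathbf U_t$, and $\mathsf s_t=\nabla\log p_t$. The usual CLD has $D=2d$, $R=0$, $\varphi(x)=(x,0)$ and $\xi=(0,vG)$.

The model is chosen independently of $\pi_{\rm data}$. It may be drawn at random once, before training. We call this randomness the *seed*.

**Samplers.** A sampler knows the model and accesses the data only by evaluating an estimated score $\hat s(t,u)$. It may choose the pairs $(t,u)$ adaptively and at random, and other computation is unrestricted. Its output $\hat X\in\mathbb R^d$ has *accuracy* $\delta$ if
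$$\mathbb E\,\mathcal W_2^2\big(\pi_{\rm data},\mathcal L(\hat X\mid\text{seed})\big)\le\delta^2 .$$
Thus the error is that of a fixed trained model, averaged over the seed.

### 3.3 Assumptions

**Data and noise.**

**H1** The distribution $\pi_{\rm data}$ is supported in $[-1,1]^d$.

**H2** The law of $\xi$ is log-concave, possibly degenerate, and $\Sigma_{0,t}$ is invertible for all $t>0$.

No density or regularity is required of the data. Assumption H2 covers hypoelliptic dynamics, including (1) with $\varepsilon=0$.

**Score approximation.**

**H3** For some $M\in(0,1]$, for every seed and every $t>0$,
$$\big\|\Sigma_{0,t}^{1/2}\big(\hat s(t,\mathbf U_t)-\mathsf s_t(\mathbf U_t)\big)\big\|_{L_2}\le M .$$

The square of this norm is the excess risk of noise prediction in denoising score matching. For the standard diffusion, H3 is the assumption of Xun and Price (2026) and F. Chen et al. (2026). It differs from that of Strasman et al. (2025), who measure the error along the generated trajectory.

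### 3.4 Main Results

Let $N^\star=N^\star(d,D,R,\delta,M)$ be the least $N$ with the following property. Some lifted diffusion satisfying H2 admits a sampler that makes at most $N$ evaluations and has accuracy $\delta$ whenever H1 and H3 hold.

**Theorem 3.1.**

*(i) There is a universal $c>0$ such that, for all $d\ge30$, $D\ge1$, $R\ge0$ and $\delta\le\sqrt d/8$,*
$$
N^\star\ \ge\ \max\Big\{1,\ \frac{c\,d}{\sqrt{DL}+L+R}\Big\},\qquad L=\log(eD/M).
$$

*(ii) For every $k\ge1$ there is a constant $C_k$ such that, for $d\ge C_k$, even $D\ge2d$, $R\ge C_k\log d$, $\delta\ge d^{-k}$ and $M\le d^{-C_k}$,*
$$
N^\star\ \le\ C_k\Big(1+\frac d{\sqrt D+R}\Big)\log^6d .
$$
*For any $a,\sigma>0$ and $\varepsilon,v\ge0$, this bound is attained by the CLD (1) with $n=D/2$. The initial position is the data padded with zeros, the initial velocity is a function of $(X_0,\omega)$ plus $vG$, and the score is evaluated at a single time.*

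*Proof.* For (i), fix the seed and $t>0$. The vector $\Sigma_{0,t}^{-1/2}\mathbf U_t$ has the form $\psi(X_0,\omega)+\xi'+G$, where $\xi'$ is a linear image of $\xi$. In these coordinates, H3 says that the unweighted $L_2$ score error is at most $M$.

Take for $\pi_{\rm data}$ the random codebook distribution of Appendix C. Lemma C.1 provides an estimate satisfying H3. At each fixed query, it differs from a data-independent answer with probability at most $p=C(\sqrt{DL}+L+R)/d$. Lemma C.2 gives $N^\star p\ge1/2$. Since $N^\star$ is an integer, (i) follows.

For (ii), Lemma A.1 converts one evaluation of the CLD score into a prescribed conditional expectation. Appendix B uses $O(\log^3d)$ such evaluations to sample a block of about $\min\{\sqrt D+R,d\}$ bits, up to logarithms, given the earlier blocks. Proposition B.3 adds up the errors and the costs. ∎

At inverse-polynomial accuracies, the theorem has three consequences, each up to logarithms.

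1. In the usual phase space $\mathbb R^{2d}$, order $\sqrt d$ evaluations are needed whenever $R\le\sqrt d$. This is an algorithm-independent version, for bounded data, of the conjecture of S. Chen et al. (2023).
2. For $2d\le D\le d^2$ and $C_k\log d\le R\le\sqrt D$, the product $(N^\star)^2D$ is of order $d^2$. Extended spaces therefore give polynomial speed-ups over every sampler for the standard diffusion. It suffices that the initial velocity, given the data point, be a mixture of polynomially many Gaussians.
3. In the same range, the total number $N^\star D$ of network outputs is of order $d\sqrt D$. The extended space reduces the number of calls while increasing their total size.

### 3.5 Affine Gaussian Case

The gain disappears for affine lifts with Gaussian noise. This remains true for arbitrary anisotropic dynamics, to which the calculation of Section 3.1 does not apply.

**Theorem 3.2.** *Assume H2, with $R=0$, $\varphi$ affine and $\xi$ Gaussian. Let $d\ge30$ and $\gamma\in[0,1/8]$. Suppose that, under H3, a sampler has accuracy $\sqrt d/8$ for all data distributions $\pi*\mathcal N(0,\gamma^2\mathbf I_d)$ with $\pi$ supported on $\{-1,1\}^d$. Then, whatever $D$ is, its worst-case number of evaluations is at least*
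$$\frac{c\,d}{\sqrt{dL}+L},\qquad L=\log(ed/M).$$

*Proof.* Write $X_0=X+\gamma G$ with $X\sim\pi$. Given $X$, the vector $\mathbf U_t$ is Gaussian. Its mean is affine in $X$, and its covariance $\Sigma'_t\succcurlyeq\Sigma_{0,t}$ does not depend on $X$.

After whitening by $\Sigma_t'$, the means lie in a subspace $E$ of dimension at most $d+1$. The component of the score orthogonal to $E$ does not depend on $\pi$. We return that component exactly and apply Lemma C.1 in $E$. The resulting estimate satisfies H3 because $\Sigma'_t\succcurlyeq\Sigma_{0,t}$. Lemma C.2 concludes. ∎

For $\gamma>0$, the negative log-density of these distributions is $\|x\|^2/(2\gamma^2)$ plus a concave Lipschitz function. They therefore satisfy the regularity assumptions of Strasman et al. (2025).

## 4 Discussion

We have determined, up to logarithms, the trade-off between the size of the phase space, the randomness of the lift and the number of score evaluations. The position noise and the other hyperparameters of CLD do not enter this trade-off. What matters is how the auxiliary variables are coupled to the data at time zero.

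The results count evaluations only. Our lift uses random tables of super-polynomial size, and our sampler is not a discretization of the backward SDE. We do not claim that the lifted score is cheap to represent or learn, and we have not optimized the accuracy required of it. As in Xun and Price (2026), the lower bound gives the sampler no side information about the data, such as its entropy. F. Chen et al. (2026) announce extensions of their lower bound to stronger oracles, which we have not compared with Theorem 3.2.

Two questions remain open. One is whether the upper bound holds with $R=0$. The other is whether the lower bound extends to kinetic dynamics with smooth nonlinear forces.

## References

- Andoni, A., Krauthgamer, R., and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
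- Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28.
- Bash, B., Goeckel, D., and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.*, 31.
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
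- Chen, T., Zheng, H., Berthelot, D., Gu, J., Susskind, J., and Zhai, S. (2025). TADA: Improved diffusion sampling with training-free augmented dynamics. Preprint.
- Cohen, A., Dahmen, W., and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22.
- Conforti, G., Durmus, A., and Gentiloni Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 7.
- Dockhorn, T., Vahdat, A., and Kreis, K. (2022). Score-based generative modeling with critically-damped Langevin diffusion. *ICLR*.
- Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.
- Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Jowhari, H., Sağlam, M., and Tardos, G. (2011). Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*.
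- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28.
- Montanari, A. (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- Pandey, K. and Mandt, S. (2023). A complete recipe for diffusion generative models. *ICCV*.
- Shi, Z. and Liu, R. (2024). Generative modelling with high-order Langevin dynamics. Preprint.
- Singhal, R., Goldstein, M., and Ranganath, R. (2023). Where to diffuse, how to diffuse, and how to get back. *ICLR*.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Strasman, S., Surendran, S., Boyer, C., Le Corff, S., Lemaire, V., and Ocello, A. (2025). Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419.
- Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
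- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

# Supplementary Material

## A Forward Process of the Lifted CLD

Let $n=D/2\ge d$ and $n_0=\lfloor(n-2)/3\rfloor$. We place three objects in the initial velocity: a large *tag* that survives the noise, a vector $y_0$ comparable to the noise, and a small *feature* that the noise hides.

**Lemma A.1** (Reading a conditional expectation). *Let $\mathsf c$, $y_0$ and $f$ be functions of $(X_0,\omega)$ with finitely many values, where $y_0\in\mathbb R^{n_0}$, $f\in\mathbb R^{n_0+2}$ and $\|f\|\le2$. Put $Y=y_0+G'$. For any $a,\sigma,\varepsilon,v$ and $M\in(0,1]$, there are a time $T$ and an initialization as in Theorem 3.1(ii), both independent of $\pi_{\rm data}$, with the following property.*

*From any value of $(\mathsf c,Y)$, an independent Gaussian vector and one evaluation of $\hat s(T,\cdot)$, one can compute a vector $\hat F(\mathsf c,Y)$ such that, under H1 and H3,*
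$$\mathbb E\big\|\hat F(\mathsf c,Y)-\mathbb E[f\mid\mathsf c,Y]\big\|\le35\sqrt M .$$

*Proof.* *Step 1: Initialization.* Set $q_i=\Gamma_T^{-1/2}e^{TA}e_i\neq0$. Choose $T$ so large that $\Gamma_T\preccurlyeq4S_T$ and $\|q_1\|\sqrt d\le M$.

Map the tags to points $\iota(\mathsf c)\in\mathbb R^{n_0}$ that are far apart. We require nearest-point decoding to recover each tag from $\iota(\mathsf c)+G$ with error probability at most $\sqrt M$. Define
$$\psi=\big(\iota(\mathsf c),\,y_0,\,\sqrt Mf,\,0\big)\in\mathbb R^n,\qquad V_0=\psi/\|q_2\|+vG''.$$
Let $O$ be a rotation sending $q_2$ to $\|q_2\|e_1$. Then
$$\tilde U:=(O\Gamma_T^{-1/2}\otimes\mathbf I_n)\mathbf U_T=(\psi,0)+\zeta_0+G,\qquad\|\zeta_0\|\le M,$$
where $\zeta_0$ is the contribution of the initial position. The same change of variables turns $\hat s(T,\cdot)$ into an estimate $\tilde s$ of the score of $\tilde U$. Its $L_2$ error is at most $2M$.

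*Step 2: Tweedie's formula.* Let $\Pi$ extract the coordinates occupied by $f$. Let $\hat F(u)$ be the projection of $M^{-1/2}\Pi(\tilde s(u)+u)$ on the ball of radius $2$. With the exact score, the vector before projection would be $\mathbb E[f+M^{-1/2}\Pi\zeta_0\mid\tilde U=u]$. Hence
$$\mathbb E\big\|\hat F(\tilde U)-\mathbb E[f\mid\tilde U]\big\|\le3\sqrt M.$$

*Step 3: Removing the small terms.* Put $U^\circ=(\iota(\mathsf c),y_0,0)+G\in\mathbb R^D$, and identify $Y$ with its second block. Given $(X_0,\omega)$, the means of $\tilde U$ and $U^\circ$ differ by at most $3\sqrt M$. The laws of $(f,\tilde U)$ and $(f,U^\circ)$ are therefore within $3\sqrt M$ in total variation. For any random vector $U$,
$$\mathbb E\big\|\hat F(U)-\mathbb E[f\mid U]\big\|=\sup_{\|g\|\le1}\mathbb E\big\langle g(U),\hat F(U)-f\big\rangle .$$
The last integrand is bounded by $4$. It follows that $\mathbb E\|\hat F(U^\circ)-\mathbb E[f\mid U^\circ]\|\le27\sqrt M$.

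*Step 4: Decoding the tag.* Let $F=\mathbb E[f\mid\mathsf c,Y]=\mathbb E[f\mid\mathsf c,U^\circ]$, in a version bounded by $2$. Let $F'$ be the same function evaluated at the decoded tag. Then $F'$ is a function of $U^\circ$ and $\mathbb E\|F-F'\|\le4\sqrt M$. Jensen's inequality gives $\mathbb E\|\mathbb E[f\mid U^\circ]-F'\|\le4\sqrt M$. Thus $\mathbb E\|\hat F(U^\circ)-F\|\le35\sqrt M$.

Finally, $U^\circ$ can be built from $(\mathsf c,Y)$ and independent Gaussian coordinates. We set $\hat F(\mathsf c,Y)=\hat F(U^\circ)$. ∎

## B Proof of the Upper Bound

We may assume $\delta=d^{-k}$. In this section $d$ is large enough in terms of $k$, and $C$ may depend on $k$. Set
$$
\ell=\lceil(2k+4)\log d\rceil,\qquad\eta=e^{-\ell},\qquad K=3\ell,\qquad P=\lceil\eta^{-6}\rceil,
$$
$$
b=\Big\lfloor\min\Big\{\max\big(\sqrt{n_0/\ell},\,R/4\big),\ d/\ell^2\Big\}\Big\rfloor .
$$
Then $n_0\ge D/7$ and $b\ge2\ell$. For $C_k$ large, H3 holds with $M=\eta^{30}$, and we use this value in Lemma A.1.

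Quantize each coordinate of $X_0$ to $\lceil\log_2(2\sqrt d/\delta)\rceil\le\ell$ bits. This moves $X_0$ by at most $\delta/2$. Cut the resulting string, padded with zeros, into blocks $Z_1,\dots,Z_I\in\{0,1\}^b$, where $I\le1+d\ell/b$.

### B.1 Probes

A *probe* consists of:

- a law for a label $\theta$, and a reference law $\mathsf Q$;
- probability densities $\Lambda_j(\theta,\cdot)$ with respect to $\mathsf Q$, for $0\le j<\tau$, where $\Lambda_0=1$ and $\tau\le9b$;
- a rank function $\rho(\theta,y)\in[0,1]$.

Writing $\Lambda=\sum_j\Lambda_j$, we require two properties, with universal constants $c_0,C_0>0$.

**(P1)** For each $\theta$, $\rho(\theta,Y)$ is uniform on $[0,1]$ when $Y\sim\mathsf Q$. For $\mathsf Q$-almost every $y$, $\rho(\theta,y)$ is uniform when $\theta$ is a random label.

**(P2)** For all $y$ in a set of $\mathsf Q$-probability at least $1-2\eta$, and all $\theta$ with $\rho(\theta,y)>4^{-b}$,
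$$c_0\le\rho(\theta,y)\Lambda(\theta,y)\le C_0 .$$

**Lemma B.1.** *The following are probes.*

*(a) Gaussian probe, if $b^2\ell\le n_0$. The label is uniform on the unit sphere of $\mathbb R^{n_0}$, $\mathsf Q=\mathcal N(0,\mathbf I_{n_0})$, $\tau=9b$, and $\Lambda_j(\theta,\cdot)\mathsf Q=\mathcal N(\sqrt j\,\theta,\mathbf I_{n_0})$. The rank is the spherical measure of $\{\theta':\langle\theta',y\rangle\ge\langle\theta,y\rangle\}$.*

*(b) Binary probe. The label law and $\mathsf Q$ are the law of a sequence of fair bits, and $\tau=2b$. The density $\Lambda_j$ equals $2^j$ if $\theta$ and $y$ share their first $j$ bits, and $0$ otherwise. The rank is $\sum_{i\ge1}2^{-i}\mathbf 1\{\theta_i\ne y_i\}$.*

*Proof.* (a) Property (P1) follows from rotation invariance. By Lemma D.2, the set where $|\|y\|^2-n_0|\le4\sqrt{n_0\ell}$ has probability at least $1-2\eta$. Fix $y$ in this set.

For a random label, $\langle\theta,y\rangle$ has density $\alpha(1-x^2/\|y\|^2)_+^{(n_0-3)/2}$, with $\alpha\asymp1$. For $|x|\le4\sqrt b$,
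$$
\frac{n_0-3}2\log\Big(1-\frac{x^2}{\|y\|^2}\Big)=-\frac{x^2}2+O\Big(b\sqrt{\ell/n_0}+\frac{b^2}{n_0}\Big)=-\frac{x^2}2+O(1).\tag{3}
$$
By Lemma D.2, the mass above $4\sqrt b$ is at most $e^{-7b}$, and the mass above $2\sqrt b$ is at most $e^{-7b/4}<4^{-b}$. So we need only consider $g:=\langle\theta,y\rangle\le2\sqrt b$.

If $g\le0$, then $1/2\le\rho\le1$ and $1\le\Lambda\le\sum_je^{-j/2}\le3$.

If $0\le g\le2\sqrt b$, integrating (3) gives $\rho\asymp e^{-g^2/2}/(1+g)$. On the other hand,
$$\Lambda=e^{g^2/2}\sum_{0\le j<9b}e^{-(\sqrt j-g)^2/2}\asymp(1+g)e^{g^2/2}.$$
Indeed, at least $(1+g)/2$ indices satisfy $\sqrt j\in[g,g+1]$. For each $i\in\mathbb Z$, at most $2(1+g+|i|)$ satisfy $\sqrt j\in[g+i,g+i+1]$. This proves (P2).

(b) Property (P1) is immediate. If $\rho>4^{-b}$, the common prefix of $\theta$ and $y$ has length $J<2b$. Then $\Lambda=2^{J+1}-1$ and $2^{-J-1}\le\rho\le2^{-J}$. ∎

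We use the Gaussian probe if $b^2\ell\le n_0$. Otherwise $b\le R/4$, and we use the binary probe.

### B.2 The lift and the sampler

**Seed.** For each $z\in\{0,1\}^b$, draw independently a label $\theta_z$, a bucket $\chi(z)$ uniform on $\{1,\dots,P\}$, and a vector $\Phi_z$ uniform on $\{\pm n_0^{-1/2}\}^{n_0}$. Let $\Phi$ be the matrix with columns $\Phi_z$.

**Lift.** The variable $\omega$ contains independent uniform indices $i\in\{1,\dots,I\}$, $\beta\in\{1,\dots,P\}$ and $j\in\{0,\dots,\tau-1\}$. We apply Lemma A.1 with
$$
\mathsf c=(i,\beta,Z_1,\dots,Z_{i-1}),\qquad f=\big(\mathbf 1\{j=0\},\ \mathbf 1\{\chi(Z_i)=\beta\},\ \Phi_{Z_i}\big).
$$
For the Gaussian probe, take $y_0=\sqrt j\,\theta_{Z_i}$.

For the binary probe, take $y_0=0$, so that the Gaussian vector $Y$ of Lemma A.1 is independent noise. In this case $Y$ will denote instead a sequence that copies the first $j$ bits of $\theta_{Z_i}$ and continues with fair bits. Its first $2b$ bits are appended to the tag, which requires $2b\le R/2$ further bits in $\omega$. Its remaining bits are independent of everything else.

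Since $\log_2(IP\tau)\le C\log d\le R/2$, the lift uses at most $R$ random bits. In both cases, $Y$ has law $\Lambda_j(\theta_{Z_i},\cdot)\mathsf Q$ given $(X_0,i,\beta,j)$.

**What an evaluation returns.** Fix $i$ and the earlier blocks, and let $\mu$ be the conditional law of $Z_i$. Put
$$\Lambda_z=\Lambda(\theta_z,Y),\qquad\rho_z=\rho(\theta_z,Y),\qquad w_z=\mu(z)\Lambda_z.$$
Bayes' formula gives
$$
F_\beta:=\mathbb E[f\mid\mathsf c,Y]=\frac1{\|w\|_1}\Big(1,\ \sum_{z:\chi(z)=\beta}w_z,\ \Phi w\Big).\tag{4}
$$
Let $\hat F_\beta$ be the estimate from Lemma A.1. Dividing by its first coordinate yields estimates of the weight of bucket $\beta$ and of $\Phi w$.

A given pair $(i,\beta)$ occurs together with $j=0$ with probability $1/(IP\tau)$. On that event, the earlier blocks have their true law and $Y\sim\mathsf Q$ is independent of them. Under this distribution, Lemma A.1 therefore gives, for every $i$ and every seed,
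$$
\sum_{\beta}\mathbb E\|\hat F_\beta-F_\beta\|\le35\,IP\tau\sqrt M\le70\,\eta^7,\tag{5}
$$
where we used $I,\tau\le1/\eta$.

**Sampler.** The blocks are generated in order. One *trial* for block $i$ proceeds as follows.

1. Draw a fresh $Y\sim\mathsf Q$ and a fresh auxiliary Gaussian vector for Lemma A.1.
2. From $\hat F_1$, obtain an estimate $\hat y$ of $\Phi w$. Let $\hat w$ minimize $\|\Phi\hat w-\hat y\|$ among vectors with at most $K$ nonzero entries.
3. For each $z$ with $\hat w_z\ge c_0/2$, use $\hat F_{\chi(z)}$ to estimate the weight of bucket $\chi(z)$. Put $z$ in the set $\hat{\mathcal S}$ if this estimate is at least $\rho_z\Lambda_z$.
4. Return each element of $\hat{\mathcal S}$ with probability $1/K$. With the remaining probability, reject.

A trial also rejects if it meets a nonpositive denominator. It uses at most $K+1$ evaluations. We run $K\ell$ trials and keep the first value returned, or the zero block if all of them reject.

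### B.3 Analysis

The sampler aims to recover the set
$$\mathcal S=\{z:\rho_z\le\mu(z)\}.$$
By (P1), for every seed, $z$ belongs to $\mathcal S$ with probability exactly $\mu(z)$.

**Lemma B.2** (Recovery). *Fix $i$. Draw the seed, the earlier blocks from their true law, and one trial. Then*
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le C\eta,\qquad\mathbb E\big[|\mathcal S|\,\mathbf 1\{|\mathcal S|>K\}\big]\le\eta .$$

*Proof.* *Step 1: The weights are nearly sparse.* Put $r_z=\mu(z)/\rho_z$ and $\mathcal H=\{z:r_z\ge1/\ell\}$, so that $\mathcal S\subset\mathcal H$. Given $Y$ and the earlier blocks, the ranks $\rho_z$ are independent and uniform. In particular, $\mathbb P(r_z\ge x)\le\mu(z)/x$. Under this conditioning,
$$
\mathbb E|\mathcal H|\le\ell,\qquad\mathbb E\sum_{z\notin\mathcal H}(\ell r_z)^2\le\sum_z\int_0^12x\,\frac{\ell\mu(z)}x\,\mathrm dx=2\ell .
$$
Both sums have independent terms in $[0,1]$. By Lemma D.1, each of the bounds
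$$
|\mathcal H|<K,\qquad\sum_{z\notin\mathcal H}r_z^2\le5/\ell\tag{6}
$$
fails with probability at most $\eta$. Under the same conditioning, independence gives
$$\mathbb E\big[|\mathcal S|\mathbf 1\{|\mathcal S|>K\}\big]=\sum_z\mu(z)\,\mathbb P(|\mathcal S\setminus\{z\}|\ge K)\le\eta.$$
This proves the second claim.

*Step 2: Good events.* Outside an event of probability $C\eta$, (6) and the following five statements all hold.

(a) *For all $z$, $c_0\le\rho_z\Lambda_z\le C_0$.* Use (P2) and $\mathbb P(\min_z\rho_z\le4^{-b})\le2^{-b}\le\eta$.

(b) *For all $z$, $|r_z-1|>\eta$.* The failure probability is at most $\sum_z\mu(z)\big(\frac1{1-\eta}-\frac1{1+\eta}\big)\le3\eta$.

(c) *We have $\|w\|_1\le\eta^{-2}$ and $\max_\beta\|\hat F_\beta-F_\beta\|\le\eta^6$.* Apply Markov's inequality to $\mathbb E\|w\|_1=\tau$ and to (5).

(d) *For each $z\in\mathcal H$, the other elements of its bucket have total weight at most $\eta^2$.* The map $\chi$ is independent of $(w,\mathcal H)$. Given $(w,\mathcal H)$, the sum of these weights over $z\in\mathcal H$ has expectation at most $|\mathcal H|\,\|w\|_1/P$. This is at most $\eta^3$ when $|\mathcal H|\le K\le1/\eta$ and $\|w\|_1\le\eta^{-2}$.

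(e) *We have $\|\Phi x\|\ge\|x\|/2$ for all $2K$-sparse $x$, and $\|\Phi(w-w_{\mathcal H})\|\le2\|w-w_{\mathcal H}\|$.* Here $w_{\mathcal H}$ equals $w$ on $\mathcal H$ and zero elsewhere. This is Lemma D.3, since $\Phi$ is independent of $(w,\mathcal H)$ and $Kb\le3d/\ell=o(n_0)$.

*Step 3: Decoding.* We work on the intersection of these events. By (4) and (c), the first coordinate of $F_\beta$ is at least $\eta^2$. Its other two components have norm at most $1$. All denominators are therefore positive, and all estimates of $\Phi w$ and of bucket weights have error at most $4\eta^2$.

Since $w_z=r_z\rho_z\Lambda_z$, (a) and (6) give $\|w-w_{\mathcal H}\|\le C_0\sqrt{5/\ell}$. The vector $w_{\mathcal H}$ is $K$-sparse. Minimality of $\hat w$ and (e) yield
$$
\|\hat w-w_{\mathcal H}\|\le2\|\Phi(\hat w-w_{\mathcal H})\|\le4\|\hat y-\Phi w_{\mathcal H}\|\le8C_0\sqrt{5/\ell}+16\eta^2<c_0/2 .
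$$
Consequently, every $z$ with $\hat w_z\ge c_0/2$ lies in $\mathcal H$. Every $z\in\mathcal S$ has $w_z\ge c_0$, and hence $\hat w_z\ge c_0/2$.

For each tested $z$, the bucket estimate is within $5\eta^2$ of $w_z$, by (d). Finally, (a) and (b) give
$$|w_z-\rho_z\Lambda_z|=\rho_z\Lambda_z|r_z-1|>c_0\eta>5\eta^2 .$$
The test thus accepts $z$ exactly when $r_z\ge1$, so $\hat{\mathcal S}=\mathcal S$. ∎

**Proposition B.3.** *The sampler has accuracy $\delta$ and makes at most $C\big(1+d/(\sqrt D+R)\big)\log^6d$ evaluations.*

*Proof.* Fix the seed and the earlier blocks. Call a trial *perfect* if it returns $z$ with probability $\mu(z)/K$ and rejects otherwise.

Consider first the trial that uses $\mathcal S$ in step 4 and rejects when $|\mathcal S|>K$. It returns $z$ with probability
$$\mathbb P(z\in\mathcal S,\ |\mathcal S|\le K)/K\le\mu(z)/K.$$
Its total variation distance from a perfect trial is thus at most $\mathbb E[|\mathcal S|\mathbf 1\{|\mathcal S|>K\}]$. Its distance from the actual trial is at most $\mathbb P(\hat{\mathcal S}\ne\mathcal S)$.

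A sequence of $K\ell$ perfect trials returns a value with probability at least $1-\eta$, and the first value returned has law $\mu$. Couple the actual and perfect trials one at a time, and the blocks one at a time. Averaging over the seed and using Lemma B.2, we obtain
$$
\mathbb E\,\mathrm{TV}\big(\mathcal L(\hat Z_{1:I}\mid\text{seed}),\mathcal L(Z_{1:I})\big)\le CIK\ell\eta\le Cd\ell^3\eta .
$$
Let $\hat X$ be the center of the quantization cell encoded by the generated blocks $\hat Z_{1:I}$. The cube has squared diameter $4d$, so
$$\mathbb E\,\mathcal W_2^2\big(\pi_{\rm data},\mathcal L(\hat X\mid\text{seed})\big)\le\delta^2/2+Cd^2\ell^3\eta\le\delta^2 .$$
The number of evaluations is at most $IK\ell(K+1)\le CI\ell^3$. The definition of $b$ gives $I\le C\big(\ell^3+\ell^{3/2}d/(\sqrt D+R)\big)$. ∎

## C Proof of the Lower Bounds

Let $\nu$ be the uniform law on $\{-1,1\}^d$. Draw $J$ uniformly from $\{1,\dots,\lfloor d/10\rfloor\}$ and set $m=2^J$. Then draw a codebook $\mathcal C=(x_1,\dots,x_m)$ of independent points of law $\nu$. Let $\pi_{\mathcal C}$ be its empirical measure.

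**Lemma C.1** (An uninformative score). *Consider the channel $U=\psi(X,\omega)+\zeta$ in $\mathbb R^D$, with $X,\omega,\zeta$ independent. Assume that $\omega$ is uniform on at most $2^R$ elements, and that $\zeta=\xi'+G$ with $\xi'$ log-concave and independent of $G$. Let $M\in(0,1]$ and $L=\log(eD/M)$.*

*There are a function $s^0$, independent of $\mathcal C$, and functions $\hat s_{\mathcal C}$ such that:*

*(i) for every $\mathcal C$, if $X\sim\pi_{\mathcal C}$ and $s$ is the score of $U$, then $\|\hat s_{\mathcal C}(U)-s(U)\|_{L_2}\le M$;*

*(ii) for every $u$, $\ \mathbb P\big(\hat s_{\mathcal C}(u)\ne s^0(u)\big)\le C(\sqrt{DL}+L+R)/d$.*

*Proof.* *Step 1: Truncating the noise.* The density $q$ of $\zeta$ is smooth, positive and log-concave. Let $h$ be its entropy. The vector $g=\nabla\log q(\zeta)$ equals $-\mathbb E[G\mid\zeta]$, so $\mathbb E\|g\|^4\le3D^2$. Set $B=10D/M$, $\Delta=C(\sqrt{DL}+L)$ and
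$$\mathcal A=\{y:\ |\log q(y)+h|\le\Delta,\ \|\nabla\log q(y)\|\le B\}.$$
For $C$ large enough, Lemma D.4 and Markov's inequality give $\mathbb P(\zeta\notin\mathcal A)\le6D^2/B^4$.

Define
$$
a_x(u)=\mathbb E_\omega\big[(q\mathbf 1_{\mathcal A})(u-\psi(x,\omega))\big],\qquad
b_x(u)=\mathbb E_\omega\big[(\mathbf 1_{\mathcal A}\nabla q)(u-\psi(x,\omega))\big].
$$
Then $\|b_x\|\le Ba_x$. Every nonzero value of $a_x$ lies in $[a_-,a_+]$, where
$$a_-=2^{-R}e^{-h-\Delta},\qquad a_+=e^{-h+\Delta}.$$
These bounds do not involve $\psi$, which is why the lift can be arbitrary.

*Step 2: The estimate.* Put
$$
s^0(u)=\frac{\int b_x(u)\,\nu(\mathrm dx)}{\int a_x(u)\,\nu(\mathrm dx)},\qquad
\bar s(u)=\frac{\sum_ib_{x_i}(u)}{\sum_ia_{x_i}(u)} .
$$
Set $s^0(u)=0$ if the first denominator vanishes, and $\bar s(u)=s^0(u)$ if the second does. Both functions are bounded by $B$. Let $\hat s_{\mathcal C}(u)=s^0(u)$ if $\|\bar s(u)-s^0(u)\|\le M/2$, and $\hat s_{\mathcal C}(u)=\bar s(u)$ otherwise.

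We have $s(U)=\mathbb E[g\mid U]$. By the definition of $\bar s$, we also have $\mathbb E[(g-\bar s(U))\mathbf 1_{\zeta\in\mathcal A}\mid U]=0$. Hence
$$s(U)-\bar s(U)=\mathbb E\big[(g-\bar s(U))\mathbf 1_{\zeta\notin\mathcal A}\mid U\big].$$
The inequalities of Jensen and Cauchy–Schwarz give
$$
\mathbb E\|s(U)-\bar s(U)\|^2\le2\sqrt{3D^2\cdot\frac{6D^2}{B^4}}+2B^2\cdot\frac{6D^2}{B^4}\le\frac{21D^2}{B^2}\le\frac{M^2}4 .
$$
Since $\|\hat s_{\mathcal C}-\bar s\|\le M/2$ everywhere, (i) follows.

*Step 3: Sparse and dense codebooks.* Fix $u$ and $m$, and let $\vartheta=\nu\{x:a_x(u)>0\}$. If $\vartheta=0$, then $\hat s_{\mathcal C}(u)=s^0(u)$ for every codebook, so we assume $\vartheta>0$. A disagreement requires $a_{x_i}(u)>0$ for some $i$. This has probability at most $m\vartheta$.

For a second bound, Chebyshev's inequality shows that at least $m\vartheta/2$ indices have $a_{x_i}(u)>0$, except with probability $4/(m\vartheta)$. When they do, a disagreement forces
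$$\Big\|\sum_i\big(b_{x_i}(u)-a_{x_i}(u)s^0(u)\big)\Big\|>\frac{Ma_-m\vartheta}4 .$$
The summands are independent and centered, with second moment at most $4B^2a_+^2\vartheta$. By Markov's inequality, a disagreement has total probability at most $Q/(m\vartheta)$, where
$$Q=68\Big(\frac{Ba_+}{Ma_-}\Big)^2 .$$

*Step 4: Averaging over the size.* At most $1+\log_2Q$ integers $j$ satisfy $1\le2^j\vartheta\le Q$. Outside this range, the two bounds decrease geometrically. Thus
$$\sum_j\min\Big\{1,\ 2^j\vartheta,\ \frac Q{2^j\vartheta}\Big\}\le5+\log_2Q\le C(\sqrt{DL}+L+R).$$
Dividing by $\lfloor d/10\rfloor$ proves (ii). ∎

**Lemma C.2** (From queries to Wasserstein error). *Let $d\ge30$ and $\gamma\in[0,1/8]$. Suppose that, for every seed and every fixed query, the answer differs from a $\mathcal C$-independent answer with probability at most $p$ over $\mathcal C$. If a sampler makes at most $N$ queries and has accuracy $\sqrt d/8$ for every $\pi_{\mathcal C}*\mathcal N(0,\gamma^2\mathbf I_d)$, then $Np\ge1/2$.*

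*Proof.* Run the sampler a second time, with the same seed and internal randomness, on the $\mathcal C$-independent answers. The queries and the output $\hat X^0$ of this run are independent of $\mathcal C$. The two runs agree unless one of these queries receives a different answer. Hence $\mathbb P(\hat X\neq\hat X^0)\le Np$.

For fixed $y\in\mathbb R^d$ and $x\sim\nu$, each coordinate of $x-y$ has modulus at least $1$ with probability at least $1/2$, independently of the others. Hoeffding's inequality gives $\mathbb P(\|x-y\|\le\sqrt d/2)\le e^{-d/8}$. A union bound over at most $2^{d/10}$ codewords then yields
$$\mathbb P\big(\mathrm{dist}(\hat X,\mathcal C)>\sqrt d/2\big)\ge1-Np-e^{-d/20}\ge\frac34-Np .$$
On the other hand, accuracy and the triangle inequality for $\mathcal W_2$ imply
$$\mathbb E\,\mathrm{dist}(\hat X,\mathcal C)^2\le\big(\sqrt d/8+\gamma\sqrt d\big)^2\le d/16.$$
The same probability is therefore at most $1/4$. ∎

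## D Technical Lemmata

We collect the standard estimates used above.

**Lemma D.1.** *If $S$ is a sum of independent $[0,1]$-valued variables and $\mathbb ES\le\lambda$, then $\mathbb P(S\ge2\lambda+x)\le e^{-x}$ for all $x\geq 0$.*

*Proof.* By convexity, $\mathbb Ee^S\le e^{(e-1)\lambda}$. Apply Markov's inequality. ∎

**Lemma D.2** (Laurent and Massart, 2000; Ball, 1997). *If $G\sim\mathcal N(0,\mathbf I_n)$ and $0\le x\le n$, then*
$$\mathbb P\big(|\|G\|^2-n|>4\sqrt{nx}\big)\le2e^{-x}.$$
*If $\theta$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb P(\theta_1\ge x)\le e^{-nx^2/2}$ for all $x\ge0$.*

**Lemma D.3** (Baraniuk et al., 2008). *Let $\Phi$ be an $n\times2^b$ matrix with independent uniform entries $\pm n^{-1/2}$. There are universal $c,C>0$ with the following properties. For each fixed $x$, $\mathbb P(\|\Phi x\|>2\|x\|)\le2e^{-cn}$. If $n\ge CKb$, then with probability at least $1-2e^{-cn}$, every $x$ with at most $2K$ nonzero entries satisfies $\|\Phi x\|\ge\|x\|/2$.*

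**Lemma D.4** (Fradelizi et al., 2016). *Let $\zeta$ have a log-concave density $q$ on $\mathbb R^D$, and let $h=-\mathbb E\log q(\zeta)$. There is a universal $c>0$ such that, for all $\Delta>0$,*
$$\mathbb P\big(|\log q(\zeta)+h|>\Delta\big)\le2\exp\big(-c\min\{\Delta^2/D,\Delta\}\big).$$
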